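# Phase transitions for structure discovery in bounded regression with many linear covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GRID method of Giordano, Lahiri and Parrella sorts the covariates of a regression into irrelevant, linear and nonlinear ones, and looks for mixed terms of any order. We ask how large an effect must be before any method can find it. The design is uniform on a cube, and the regression function is bounded by one. Its derivatives are bounded by an arbitrary fixed constant, and it is affine in each covariate separately, apart from at most $k$ of them, with $k\ge1$ fixed. Suppose the errors are Gaussian and there are $d=n^\gamma$ covariates. For $\gamma>2$, we prove that the critical squared effect size is exactly $\frac2\pi\arcsin\frac13$. For $2/L<\gamma<2/(L-1)$, it lies between $\frac2\pi\arcsin 3^{-L}$ and $1+O(3^{-L/2})$ times that value. It therefore jumps at each of $\gamma=2,1,\frac23,\frac12,\dots$ The lower bound needs only one nonlinear covariate, whose position may be known. The upper bound covers all mixed terms at once and needs only errors of finite, unknown variance. For $\gamma<1/2$, the same bounds hold when $n^\gamma$ relevant covariates lie among polynomially many irrelevant ones.

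**Keywords:** Variable selection, structure discovery, minimax testing, noise stability.

**AMS classifications:** 62G10, 62C20, 60E15.

## 1. Introduction

A preliminary analysis of regression data should say which covariates matter, which act linearly, and which act together. Consider the model
$$Y_t=m(X_t)+\varepsilon_t,\qquad t=1,\dots,n,\tag{1}$$
with $X_t$ uniform on a $d$-dimensional cube. Giordano, Lahiri & Parrella (Working Paper 3.231, hereafter GLP) call a covariate *linear* if $m$ is affine in it when the others are held fixed. Linear covariates may thus be multiplied by each other, and by functions of the nonlinear ones, in terms of any order. The GRID procedure of GLP is designed to recover this structure as $d\to\infty$. Under further regularity conditions, its journal version (Giordano *et al.*, 2020) lets the number of relevant covariates grow like a power of $n$.

One might hope that the curse of dimensionality concerns only the nonlinear covariates. We show that linear covariates can conceal a nonlinear one, and we measure how much they can conceal. Let $|m|\le1$, let $k\ge1$ be a fixed bound on the number of nonlinear covariates, and let the derivatives of $m$ be bounded. Effects are measured in squared $L^2$ norm. Put
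$$\underline\tau_L=\frac2\pi\arcsin3^{-L},\qquad \overline\tau_1=\underline\tau_1,\qquad \overline\tau_L=\frac2\pi\,3^{-L}+\Big(1-\frac2\pi\Big)27^{-\lceil L/2\rceil}\quad(L\ge2).\tag{2}$$
The results are as follows.

(a) With Gaussian errors and a large enough derivative bound, detecting a nonlinear effect of size $\tau<\underline\tau_L$ takes at least of order $d^{L/2}$ observations (Theorem 1).

(b) All effects of size $\tau>\overline\tau_L$, including mixed terms of every order, can be found from $O(d^{(L-1)/2}\log d)$ observations (Theorem 2).

(c) If only $r$ covariates are relevant and the errors have a fourth moment, then $O\big((r^2+r^{(L-1)/2})\log d\big)$ observations suffice in (b) (Theorem 3).

Table 1 shows what follows for $d=n^\gamma$. No $\gamma>0$ allows all effects of fixed size to be detected.

| Range of $\gamma$ | $L$ | Impossible below | Possible above |
|---|---|---|---|
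| $(2,\infty)$ | 1 | 0.21635 | 0.21635 |
| $(1,2)$ | 2 | 0.07088 | 0.08419 |
| $(2/3,1)$ | 3 | 0.02358 | 0.02408 |
| $(1/2,2/3)$ | 4 | 0.00786 | 0.00836 |
| $(2/5,1/2)$ | 5 | 0.00262 | 0.00264 |

*Table 1: The bounds (2), rounded. They coincide for $L=1$, and their ratio tends to one as $L\to\infty$.*

Earlier statistical work follows two main approaches. The first imposes an additive form. Zhang *et al.* (2011) separate linear from nonlinear components in this way, and Kotekal & Gao (2023) find detection rates for sparse additive models.

The second approach allows an arbitrary smooth function of a few covariates (Lafferty & Wasserman, 2008; Bertin & Lecué, 2008). The result closest to ours is that of Comminges & Dalalyan (2012), who use the same measure of relevance. For polynomial $d$, they show that the number of relevant covariates can be of order $\log n$ and no larger. Their lower bound uses functions that are nonlinear in all the relevant covariates, so it does not apply here. In the ordinary linear model, the detection barrier $n\asymp\sqrt d$ is well known (Ingster *et al.*, 2010; Kong & Valiant, 2018). We know of no earlier result that gives the sequence of barriers in Table 1 or their heights.

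Our constants come from the theory of noise stability. The upper bound for $L=1$ is a conditional form of the Majority is Stablest theorem of Mossel *et al.* (2010), and it rests on Borell (1985) in the same way. For general $L$ we decompose polynomials into nearly independent Gaussian factors. This idea is due to De & Servedio (2014); see also Herry *et al.* (2024). The additional step here is to observe that the sample is large enough to search over all factors of degree below $L/2$, and that the leading part of the problem is only quadratic in the remaining factors.

Section 2 gives the notation. Section 3 presents the two main ideas. Section 4 describes the procedure, and Section 5 derives the thresholds. The proofs are in the appendix.

## 2. Basics of the effect sizes

We centre the cube at the origin and make the following assumptions.

**A1)** The $X_t$ are i.i.d. uniform on $[-1,1]^d$. The errors are i.i.d. and independent of the covariates, with mean zero and variance $\sigma^2<\infty$.

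**A2)** $|m|\le1$.

**A3)** The partial derivatives of $m$ of orders one to five are continuous and bounded in absolute value by $B$.

**A4)** Outside an unknown set of at most $k$ covariates, $m$ is affine in each covariate separately.

Let $\mathcal M(d,k,B)$ be the class defined by A2–A4. Let $\mathcal M_r(d,k,B)$ consist of its members that depend on at most $r$ covariates.

*Remark 2.1.* The design and smoothness assumptions are those of GLP, and A2 fixes the scale. The upper bounds use only the first derivatives.

Let $\phi_0=1,\ \phi_1(x)=\sqrt3x,\dots$ be the Legendre polynomials, orthonormal for the uniform law. Expand $m=\sum_\alpha\theta_\alpha\phi_\alpha$, where $\phi_\alpha(x)=\prod_j\phi_{\alpha_j}(x_j)$. For a nonzero multi-index $e$, define the *effect size*
$$T_e(m)=\sum_{\alpha\ge e}\theta_\alpha^2,$$
where the order is componentwise. Write $1_S$ for the indicator vector of a set $S$, and $1_j$ for $1_{\{j\}}$. The questions asked by GRID correspond to three kinds of effect.

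- $T_{1_j}$ is the squared distance from $m$ to the functions that do not depend on $x_j$.
- $T_{2\cdot1_j}$ is the squared distance from $m$ to the functions that are affine in $x_j$.
- $T_{1_S}$ is the total variance of the ANOVA terms that involve all the covariates in $S$.

A procedure outputs a set of marked multi-indices. It is *correct at resolution $\tau$* if it marks every $e$ with $T_e(m)\ge\tau$ and no $e$ with $T_e(m)=0$.

We also use functions $f(z)=\sum_S\hat f(S)z^S$ of uniform random signs $z$, where $z^S=\prod_{j\in S}z_j$. They carry the $L^2$ inner product, and $f^{=j}$ denotes the part with $|S|=j$. Define a bilinear product by setting $z^S\diamond z^T=z^{S\cup T}$ if $S\cap T=\emptyset$, and $z^S\diamond z^T=0$ otherwise. If $P$ and $Q$ are homogeneous of degrees $i$ and $j$, then $P\diamond Q=(PQ)^{=i+j}$. By Cauchy–Schwarz,
$$\|P\diamond Q\|^2\le\binom{i+j}{i}\|P\|^2\|Q\|^2.\tag{3}$$

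Let $D$ be any set of covariates that contains the nonlinear ones, and let $u$ denote the coordinates in $D$. For a multi-index $b$ on $D$, put $f_b(z)=E[m(U,z)\phi_b(U)]$, with $U$ uniform and $z$ a vertex of the remaining cube. By A4, the only coefficients of $m$ that can be nonzero are
$$\theta_{(b,1_S)}=3^{-|S|/2}\hat f_b(S),\qquad\text{and}\qquad\sum_b\|f_b\|^2\le1\tag{4}$$
by A2. This is the source of the powers of 3 in (2).

## 3. The main ideas

### 3.1 Hiding a nonlinear covariate

Write the covariates as $(u,x)\in[-1,1]\times[-1,1]^{d-1}$, and let $N=\binom{d-1}{L}$. Take complex coefficients $g=(g_S)_{|S|=L}$ whose real and imaginary parts are independent standard Gaussians. For a smooth $\Psi:\mathbb C\to[-1,1]$, set
$$P_g(z)=\frac1{\sqrt N}\sum_{|S|=L}g_Sz^S,\qquad F_g(x)=\sum_{z\in\{-1,1\}^{d-1}}\Psi(P_g(z))\prod_j\frac{1+x_jz_j}{2}.$$
The function $F_g$ is bounded by one and affine in each coordinate. We let $u$ rotate its coefficients:
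$$m_g^{s}(u,x)=F_{\exp(\mathrm i\pi su)\,g}(x).\tag{5}$$
The covariate $u$ is irrelevant when $s=0$, and its effect is almost entirely nonlinear when $s$ is large. Yet the law of a single observation, averaged over $g$, does not depend on $s$. The difference can be seen only through the dependence between observations, and this takes of order $\sqrt N$ of them.

**Theorem 1.** *Assume A1 with Gaussian errors and $\sigma>0$. Let $L\ge1$ and $0<\tau<\underline\tau_L$. There is $B=B(L,\tau)$ with the following property. For each $\eta>0$ there are $c>0$ and $d_0$ such that, if $d\ge d_0$ and $n\le c\,d^{L/2}$, every (possibly randomized) test of*
$$H_0:\ m\in\mathcal M(d,0,B),\ T_{1_1}(m)=0\qquad\text{against}\qquad H_1:\ m\in\mathcal M(d,1,B),\ T_{2\cdot1_1}(m)\ge\tau$$
*has worst-case error probabilities that sum to at least $1-\eta$.*

### 3.2 Why a larger effect cannot be hidden

By (4), the terms that contain at least $L$ linear covariates have total squared norm at most $3^{-L}$. An effect larger than $3^{-L}$ must therefore appear among the terms of lower order. To gain the factor $2/\pi$, we also look for product structure in the terms of higher order.

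For a multi-index $\beta$, which we call a *root*, write $|\beta|=\sum_j\beta_j$ and
$$h_{\beta,j}(z)=\sum_{|S|=j,\ S\cap\operatorname{supp}\beta=\emptyset}\theta_{\beta+1_S}\,z^S,\qquad j\ge0.$$
If $T_e(m)=0$, then $h_{\beta,j}=0$ for all $\beta\ge e$ and all $j$. The next result is a converse whose constant does not depend on $d$.

**Proposition 1.** *Let $L\ge1$, $a=\lceil L/2\rceil$ and $\tau>\overline\tau_L$. There is an integer $M=M(L,k,B,\tau)$ with the following property. For every $d$, every $m\in\mathcal M(d,k,B)$ and every $e$ with $T_e(m)\ge\tau$, some root $\beta\ge e$ with $|\beta|\le M$ satisfies at least one of these conditions:*

*(i) $\|h_{\beta,j}\|\ge1/M$ for some $0\le j<L$;*

*(ii) $|\langle h_{\beta,j},P_1\diamond\cdots\diamond P_q\rangle|\ge1/M$ for some homogeneous polynomials $P_1,\dots,P_q$ of norm one, whose degrees lie in $\{1,\dots,a-1\}$ and sum to $j\le M$.*

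*Remark 3.1.* Condition (i) concerns a sum of at most $d^{L-1}$ squares, which can be estimated from of order $d^{(L-1)/2}$ observations. Condition (ii) calls for a search over $O(d^{a-1})$ parameters. Since $a-1\le(L-1)/2$, this search does not raise the order of the sample size.

## 4. The procedure

We use median-of-means estimates (see Lugosi & Mendelson, 2019). The sample is split into blocks of equal size, an unbiased estimate is computed on each block, and the median is reported.

### 4.1 The algorithm

Fix $L$, $k$, $B$, a resolution $\tau>\overline\tau_L$ and an error level $\delta$.

**O.** Take $M$ from Proposition 1. For each degree $1\le i<a$, choose a smallest $1/(2M)$-net of the unit sphere of homogeneous polynomials of degree $i$.

**I. Quadratic functionals.** For each $|\beta|\le M$ and $j<L$, estimate $\|h_{\beta,j}\|^2$. On each block, use the U-statistic with kernel
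$$Y_tY_{t'}\sum_S\phi_{\beta+1_S}(X_t)\phi_{\beta+1_S}(X_{t'}),$$
where $S$ ranges as in the definition of $h_{\beta,j}$.

**II. Product functionals.** For each $|\beta|\le M$ and each $\diamond$-product $\Pi$ of net points with total degree $j\le M$, estimate $\langle h_{\beta,j},\Pi\rangle$. On each block, average $Y_t\sum_S\hat\Pi(S)\phi_{\beta+1_S}(X_t)$. This stage is empty if $L\le2$.

**III. Marking.** Call $\beta$ significant if one of its estimates has absolute value at least $1/(4M^2)$. Mark each nonzero $e$ such that $e\le\beta$ for some significant $\beta$.

A stage that estimates $H$ functionals uses $\lceil8\log(2H/\delta)\rceil$ blocks.

**Theorem 2.** *Assume A1–A4. Let $L\ge1$, $\tau>\overline\tau_L$ and $0<\delta<1/2$. There is $C=C(L,k,B,\tau)$ such that, if*
$$n\ge C(1+\sigma^2)\,d^{(L-1)/2}\log(d/\delta),$$
*the procedure is correct at resolution $\tau$ with probability at least $1-\delta$.*

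*Remark 4.1.* Like GRID, the procedure does not use $\sigma^2$. It is meant only to locate the statistical limit. The constant $M$ comes from a compactness argument, and Stage II takes exponential time.

### 4.2 Many irrelevant covariates

Linear covariates can be screened by correlating $Y^2$ with their squares. This device is known; see Andoni *et al.* (2014) and Fan *et al.* (2016). It may miss the nonlinear covariates, but there are few enough of these to try all their possible positions.

**Theorem 3.** *In the setting of Theorem 2, suppose also that $E\varepsilon_t^4<\infty$ and that $m\in\mathcal M_r(d,k,B)$ for a known $r$. There are a procedure and a constant $C=C(L,k,B,\tau,E\varepsilon_t^4)$ such that, if*
$$n\ge C\big(r^2+r^{(L-1)/2}\big)\log(d/\delta),$$
*the procedure is correct at resolution $\tau$ with probability at least $1-\delta$.*

## 5. The thresholds

Fix $k\ge1$, and assume A1 with Gaussian errors of fixed variance $\sigma^2>0$. Let $d=\lceil n^\gamma\rceil$. Call $\tau$ *attainable* if, for every fixed $B$, some procedure is correct at resolution $\tau$ with probability tending to one uniformly over $\mathcal M(d,k,B)$. Let $\tau^*(\gamma)$ be the infimum of the attainable values.

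**Corollary 1.** *Suppose $2/\gamma$ is not an integer, and let $L=\lceil2/\gamma\rceil$. Then*
$$\underline\tau_L\le\tau^*(\gamma)\le\overline\tau_L\le\Big(1+\big(\tfrac\pi2-1\big)3^{-L/2}\Big)\underline\tau_L.\tag{6}$$
*In particular, $\tau^*(\gamma)=\frac2\pi\arcsin\frac13$ for $\gamma>2$. For each integer $j\ge1$, $\tau^*$ increases by a factor of at least $6/\pi$ as $\gamma$ crosses $2/j$.*

*If $\gamma<1/2$, then (6) also holds for the classes $\mathcal M_r(d,k,B)$ with $r=\lceil n^\gamma\rceil$ and $r\le d\le n^{A}$, for any fixed $A>\gamma$.*

*Remark 5.1.* The corollary limits any extension of GRID whose signal condition is a lower bound on the effect sizes. To go below $\underline\tau_L$, such an extension must add a condition that excludes the smooth functions (5). The corollary does not contradict consistency theorems that impose such conditions.

*Remark 5.2.* We conjecture that $\tau^*(\gamma)=\underline\tau_L$ for every $L$, but we have proved equality only for $L=1$. We have not determined the threshold at the points $\gamma=2/j$, nor for the sparse classes when $1/2\le\gamma\le2$.

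## A. Proofs

We use four published results.

**(F1)** If $F$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le\Lambda^2$ and $E\exp\{s(F-EF)\}\le\exp(s^2\Lambda^2/2)$ for all real $s$ (Boucheron *et al.*, 2013).

**(F2)** For polynomials of bounded degree in uniform signs, each $L^p$ norm with $p<\infty$ is bounded by a dimension-free multiple of the $L^2$ norm (O'Donnell, 2014, Chapter 9).

**(F3)** Let $\xi$ be a homogeneous polynomial of degree $j$ in uniform signs. Define the symmetric array $A(i_1,\dots,i_j)=\hat\xi(\{i_1,\dots,i_j\})$, set to zero when an index is repeated. For $1\le s<j$, let $A_s$ be the matrix whose rows are indexed by the first $s$ indices and whose columns are indexed by the rest. Consider a sequence of vectors of such polynomials, with fixed length and degrees. Suppose that the covariance matrices tend to the identity, and that each component satisfies
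$$\max_i\sum_{S\ni i}\hat\xi(S)^2\to0,\qquad\|A_sA_s^T\|_F\to0\quad(1\le s<j).$$
Then the vectors converge in law to a standard Gaussian vector. This combines Nualart & Peccati (2005) and Peccati & Tudor (2005) with the invariance principle of Mossel *et al.* (2010); see Nourdin *et al.* (2010).

**(F4)** Let $G,G'$ be standard Gaussian vectors with cross-covariance $\rho I$, where $0<\rho<1$. Among functions $g$ with values in $[-1,1]$ and a given mean, $E[g(G)g(G')]$ is maximized by a function of the form $\operatorname{sign}(G_1-s)$ (Borell, 1985; see O'Donnell, 2014, Chapter 11).

### Proof of Theorem 1

*Choice of the functions.* Identify $\mathbb C$ with $\mathbb R^2$. Let $\kappa(\rho)=E[\Psi(G)\Psi(G')]$, where $G,G'$ are standard Gaussian vectors in $\mathbb R^2$ with cross-covariance $\rho I$. For $\Psi=\operatorname{sign}\operatorname{Re}$, Sheppard's formula gives $\kappa(\rho)=\frac2\pi\arcsin\rho$. By approximation in $L^2$, we can choose an odd, compactly supported, $C^\infty$ function $\Psi:\mathbb C\to[-1,1]$ and an integer $\omega\ge1$ with
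$$\kappa(3^{-L})-3/\omega^2>\tau.\tag{7}$$
Let $\Lambda$ be the Lipschitz constant of $\Psi$. We use $m^0_g$ for $H_0$ and $m_g^\omega$ for $H_1$.

Each derivative of $u\mapsto\Psi(\exp(\mathrm i\pi\omega u)w)$ is bounded uniformly in $w$, since $\Psi$ has compact support. The $u$-derivatives of $m_g^\omega$ are averages of these. Differentiating in an affine coordinate gives half the difference of the values at $\pm1$, which does not increase the supremum norm. Hence A2–A4 hold for every $g$, with $B$ independent of $d$.

Given $X=x$, let $Z$ have independent sign coordinates with means $x_j$. Then $F_g(x)=E[\Psi(P_g(Z))\mid X=x]$, and $Z$ is unconditionally uniform. Jensen's inequality and Parseval's identity give
$$\|m_g^s-m_{g'}^s\|\le\Lambda|g-g'|/\sqrt N.\tag{8}$$

*Size of the effect.* Let $Z'$ be a conditionally independent copy of $Z$ given $X$. By rotation invariance of $g$,
$$E_g\|m_g^\omega\|^2=E\,\kappa(K),\qquad K=\frac1N\sum_{|S|=L}Z^SZ'^S.$$
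The signs $Z_jZ'_j$ are independent with mean $1/3$, so $EK=3^{-L}$. Terms with disjoint index sets are independent, so $\operatorname{Var}K\le L^2/(d-1)$. As $\kappa$ is bounded and continuous, $E_g\|m_g^\omega\|^2\to\kappa(3^{-L})$ when $d\to\infty$.

Since $\Psi$ is odd, $m^\omega_g$ changes sign when $u$ increases by $1/\omega$. It therefore has mean zero in $u$ on each interval of length $2/\omega$. Divide $[-1,1]$ into $\omega$ such intervals and subtract the midpoint from $u$ on each. This gives $|E[\phi_1(U)m^\omega_g(U,x)]|\le\sqrt3/\omega$ for every $x$. Thus
$$T_{2\cdot1_1}(m_g^\omega)\ge\|m_g^\omega\|^2-3/\omega^2.$$
The square root of $T_{2\cdot1_1}(m_g^\omega)$ is a distance to a subspace. By (8) and (F1), its variance is at most $\Lambda^2/N$. Together with (7), this proves
$$P_g\{T_{2\cdot1_1}(m_g^\omega)\ge\tau\}\to1\qquad(d\to\infty).\tag{9}$$

*Comparison of the two mixtures.* Let $\varphi$ be the $N(0,\sigma^2)$ density, and put $p(y\mid x)=E_g\varphi(y-F_g(x))$. Let $\mathbb Q$ be the law of one observation with uniform covariates and this conditional density. Fix $s\in\{0,\omega\}$ and set
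$$\ell_g(u,x,y)=\varphi(y-m_g^s(u,x))\big/p(y\mid x).$$
Rotation invariance gives $E_g\ell_g=1$ pointwise.

We have $p(y\mid x)\ge\varphi(|y|+1)$, and
$$c_\sigma=\int\frac{\sup_{|v|\le1}\{\varphi(y-v)^2+\varphi'(y-v)^2\}}{\varphi(|y|+1)}\,dy<\infty.$$
The mean value theorem and (8) now give, in $L^2(\mathbb Q)$,
$$\|\ell_g-1\|^2\le c_\sigma,\qquad\|\ell_g-\ell_{g'}\|^2\le c_\sigma\Lambda^2|g-g'|^2/N.$$
Put $R(g,g')=\langle\ell_g-1,\ell_{g'}-1\rangle$. For fixed $g'$, this function of $g$ has mean zero and Lipschitz constant at most $c_\sigma\Lambda/\sqrt N$. Also $1+R=\langle\ell_g,\ell_{g'}\rangle\ge0$.

Let $\mathbb P_s$ be the law of the whole sample, averaged over $g$. The usual second moment identity (Ingster & Suslina, 2003) and (F1) give
$$1+\chi^2(\mathbb P_s,\mathbb Q^n)=E_{g,g'}(1+R)^n\le E_{g,g'}\exp(nR)\le\exp\Big(\frac{c_\sigma^2\Lambda^2n^2}{2N}\Big).$$
Recall that $N\sim d^L/L!$. If $c$ is small and $d$ is large, both $\mathbb P_0$ and $\mathbb P_\omega$ are within total variation distance $\eta/4$ of $\mathbb Q^n$. By (9), the prior probability that $m_g^\omega$ violates $H_1$ is at most $\eta/2$ for large $d$. The theorem follows. □

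### Two lemmas

For a function $g$ of a standard Gaussian vector, let $W_l(g)$ be the squared norm of its Hermite component of degree $l$.

Heilman (2015, Question 2) asked about the bound $W_2\le2/\pi$. Sharp moment comparisons within a single chaos are the subject of the recent preprint *Sharp moment comparisons for Gaussian chaoses* (2026). We need the first two chaoses together and give a direct proof. The contour in that proof is traced by the subordination function of Biane (1997).

**Lemma 1.** *If $g:\mathbb R^p\to[-1,1]$ is measurable, then*
$$\sum_{l\ge1}3^{-l}W_l(g)\le\frac2\pi\arcsin\frac13,\qquad W_1(g)+W_2(g)\le\frac2\pi.$$

*Proof.* The first sum is the covariance of $g(G)$ and $g(G')$ at correlation $1/3$. By (F4), it is at most the same covariance for some $\operatorname{sign}(G_1-s)$. That covariance equals
$$\frac2\pi\int_0^{1/3}\frac{\exp\{-s^2/(1+v)\}}{\sqrt{1-v^2}}\,dv\le\frac2\pi\arcsin\frac13.$$

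For the second bound, let $Q$ be the projection of $g$ on degrees one and two. Then $\|Q\|^2=E[gQ]\le E|Q|$. It is therefore enough to prove $E|Q|\le\sqrt{2/\pi}$ for every centred quadratic polynomial $Q$ of variance one.

After a rotation, $Q=\sum_i\{\frac12a_i(G_i^2-1)+b_iG_i\}$. Let $\mu$ be the sum over $i$ of an atom of mass $b_i^2$ at $a_i$ and the measure $|v|\,dv$ on the interval between $0$ and $a_i$. This measure has compact support and total mass $\operatorname{Var}Q=1$. For purely imaginary $\zeta$, the Gaussian integral gives
$$E\exp(\zeta Q)=\exp\Big\{\frac{\zeta^2}2\int\frac{\mu(dv)}{1-v\zeta}\Big\}.$$
For $\eta\ge0$ and $w$ in the upper half-plane $\mathbb H$, define
$$C_\eta(w)=\int\frac{\mu(dv)}{w+\mathrm i\eta-v},\qquad\psi_\eta(w)=\frac{C_\eta(w)}{2w},\qquad I_\eta=\int_0^\infty\operatorname{Re}\{1-\exp\psi_\eta(\mathrm iy)\}\,dy.$$
Substituting $t=1/y$ in $E|Q|=\frac2\pi\int_0^\infty(1-E\cos tQ)\,t^{-2}dt$ gives $E|Q|=\frac2\pi I_0$. Since $\operatorname{Im}C_\eta<0$, we have $\operatorname{Re}\psi_\eta(\mathrm iy)<0$, so the integrand of $I_\eta$ is nonnegative. By Fatou's lemma, it suffices to show that $I_\eta\le\sqrt{\pi/2}$ for each $\eta>0$.

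For $s>0$, the map $w\mapsto-sC_\eta(w)$ sends the closed upper half-plane into $\mathbb H\cap\{|w|\le s/\eta\}$. By Brouwer's theorem it has a fixed point $w_s\in\mathbb H$. The map is not an automorphism of $\mathbb H$. By the Schwarz–Pick lemma, the fixed point is unique and the derivative there has modulus less than one. The implicit function theorem then shows that $w_s$ is smooth in $s$. The fixed point equation and the bound $|C_\eta(w)|\le1/\operatorname{Im}w$ give
$$\psi_\eta(w_s)=-\frac1{2s},\qquad0<\operatorname{Im}w_s\le\sqrt s.\tag{10}$$

Now $I_\eta$ is the imaginary part of $\int(1-\exp\psi_\eta)\,dw$ along the positive imaginary axis. We move this path to the curve $s\mapsto w_s$. At each end, join $w_s$ to $\mathrm i|w_s|$ by a circular arc in $\mathbb H$. Both arcs contribute zero in the limit, for the following reasons.

- As $s\to\infty$, we have $|w_s|\to\infty$, because $C_\eta$ has no zero in the closed half-plane. The integrand on the arc is $O(|w_s|^{-2})$.
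- As $s\to0$, we have $w_s\to0$ and $\arg w_s\to\vartheta:=\arg(-C_\eta(0))\in(0,\pi)$. For small $s$, every point of the arc satisfies $|\arg w-\vartheta|<\pi/2$. Hence $\psi_\eta(w)=C_\eta(0)/(2w)+O(1)$ has real part bounded above on the arc, and the integrand is bounded.

Cauchy's theorem, integration by parts and (10) give
$$I_\eta=\int_0^\infty\big(1-\exp(-\tfrac1{2s})\big)\,d(\operatorname{Im}w_s)=\int_0^\infty\operatorname{Im}w_s\,\frac{\exp(-\frac1{2s})}{2s^2}\,ds\le\int_0^\infty\frac{\exp(-\frac1{2s})}{2s^{3/2}}\,ds=\sqrt{\frac\pi2}.$$
The boundary terms vanish by (10). □

The second lemma is a version of the decompositions of De & Servedio (2014) and Herry *et al.* (2024). We prove it because we need to keep exact track of the degrees.

Fix a sequence of discrete cubes indexed by $\nu$. Take all limits along a fixed free ultrafilter, so that every bounded real sequence converges. Let $\mathcal H_j$ be the space of $L^2$-bounded sequences of homogeneous polynomials of degree $j$, modulo those whose norm tends to zero. With the limiting inner product, $\mathcal H_j$ is a Hilbert space (the Hilbert ultraproduct). By (3), $\diamond$ is a continuous map $\mathcal H_i\times\mathcal H_j\to\mathcal H_{i+j}$.

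A *bit* is an element of $\mathcal H_1$ of the form $(z_{i_\nu})_\nu$. Distinct bits are orthogonal. Let $\mathcal V_1$ be the orthogonal complement of the bits in $\mathcal H_1$. For $j\ge2$, let $\mathcal V_j$ be the orthogonal complement in $\mathcal H_j$ of all products $P\diamond Q$ of factors of positive degree.

Choose an orthonormal basis of each $\mathcal V_j$, and call its members the *Gaussian generators* of degree $j$. The *generators* $\xi_i$ are the bits together with the Gaussian generators. We represent each by polynomials of norm one.

Let $\lambda=(\lambda_i)$ be a finitely supported family of nonnegative integers, with $\lambda_i\le1$ when $\xi_i$ is a bit. Put
$$w(\lambda)=\sum_i\lambda_i\deg\xi_i,\qquad H_\lambda(\xi)=\prod_iH_{\lambda_i}(\xi_i),$$
where $H_0=1,\ H_1(x)=x,\dots$ are the orthonormal Hermite polynomials. Let $\xi^{\diamond\lambda}$ be the $\diamond$-product in which $\xi_i$ occurs $\lambda_i$ times.

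**Lemma 2.** *(i) Any finite family of distinct generators converges in law to independent variables. The limits are uniform signs for the bits and standard Gaussians for the other generators.*

*(ii) $\|H_\lambda(\xi)-(\lambda!)^{-1/2}\xi^{\diamond\lambda}\|\to0$, where $\lambda!=\prod_i\lambda_i!$.*

*(iii) The elements $(\lambda!)^{-1/2}\xi^{\diamond\lambda}$ with $w(\lambda)=j$ form an orthonormal basis of $\mathcal H_j$.*

*Proof.* Let $\xi$ be a Gaussian generator of degree $j\ge2$, with matrices $A_s$ as in (F3). Given unit vectors $v$ and $v'$, form polynomials $P_v$ and $P_{v'}$ by summing their entries over all orderings of each index set. These have norms at most $\sqrt{j!}$, and
$$v^TA_sv'=\langle\xi,P_v\diamond P_{v'}\rangle.$$
Choose top singular vectors for each $\nu$. The definition of $\mathcal V_j$ then gives $\|A_s\|_{op}\to0$. Consequently
$$\|A_sA_s^T\|_F\le\|A_s\|_{op}\|A_s\|_F\to0,\qquad\max_i\sum_{S\ni i}\hat\xi(S)^2\le\|A_1\|_{op}^2\to0.$$
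For $j=1$, the maximum tends to zero because $\xi$ is orthogonal to every bit.

Statement (F3) holds for all sequences, so it is equivalent to a uniform $\epsilon$–$\delta$ statement and also holds along the ultrafilter. The Gaussian generators therefore have the claimed joint limit. Deleting from them all terms that contain one of finitely many given bits changes them by $o(1)$ in $L^2$, and makes them independent of those bits. This proves (i).

By (i) and (F2), the $H_\lambda(\xi)$ are orthonormal in the limit. The $\xi^{\diamond\lambda}$ with $w(\lambda)=j$ span a dense subspace of $\mathcal H_j$. This follows by induction on $j$ from the definition of $\mathcal V_j$ and the continuity of $\diamond$, since a product with a repeated bit is zero.

We prove (ii) by induction on $j=w(\lambda)$, the case $j=0$ being trivial. The polynomial $H_\lambda(\xi)$ has degree at most $j$, and its part of degree $j$ is $(\lambda!)^{-1/2}\xi^{\diamond\lambda}$. Let $i<j$. By the induction hypothesis and the limiting orthogonality, the part of degree $i$ is orthogonal to every $\xi^{\diamond\lambda'}$ with $w(\lambda')=i$. It is therefore zero in $\mathcal H_i$. This proves (ii), and (iii) follows. □

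### Proof of Proposition 1

Suppose the proposition is false. Then for each $\nu$ there are $d_\nu$, $m_\nu\in\mathcal M(d_\nu,k,B)$ and $e_\nu$ such that $T_{e_\nu}(m_\nu)\ge\tau$ and no admissible root satisfies (i) or (ii) with $M=\nu$.

*Step 1: reduction to finitely many generators.* The Legendre differential equation and Bessel's inequality give, for each $j$,
$$\sum_\alpha\alpha_j(\alpha_j+1)\theta_\alpha^2\le E\big[(1-X_j^2)(\partial_jm)^2\big]\le B^2.\tag{11}$$
Hence the entries of $e_\nu$ are at most $B/\sqrt\tau$. By (4), the support of $e_\nu$ contains at most $\log_3(1/\tau)$ linear covariates.

Let $D$ be the union of this support and the set of nonlinear covariates. After relabelling and passing to a subsequence, we may assume that $D$ and $e=e_\nu$ do not depend on $\nu$. We use (4) with this $D$, apply Lemma 2 to the cubes of the remaining coordinates, and drop $\nu$ from the notation.

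Fix $\epsilon>0$. By (4) and (11), there is $J$, independent of $\nu$, such that
$$\tau-\epsilon\le\sum_{b\ge e,\ \max_ib_i\le J}\ \sum_{j\le J}3^{-j}\|f_b^{=j}\|^2.$$
Put $c_{b,\lambda}=\lim\langle f_b,H_\lambda(\xi)\rangle$. Lemma 2 gives $\lim\|f_b^{=j}\|^2=\sum_{w(\lambda)=j}c_{b,\lambda}^2$. We can therefore choose a finite set of generators such that
$$\tau-2\epsilon\le\sum_{b\ge e}\sum_\lambda3^{-w(\lambda)}c_{b,\lambda}^2.\tag{12}$$
From now on, $\lambda$ is supported on this finite set and $\xi$ is the vector of its members.

*Step 2: coefficients that vanish.* Call a Gaussian generator *heavy* if its degree is at least $a$. Call all other generators *light*, including the bits. Let $l(\lambda)$ be the sum of $\lambda_i$ over the heavy generators. We claim that
$$c_{b,\lambda}=0\quad\text{if } b\ge e\text{ and either }w(\lambda)<L\text{ or }l(\lambda)=0.\tag{13}$$

Write $j=w(\lambda)$. If $j<L$, then (4) gives $\|f_b^{=j}\|\le3^{j/2}\|h_{(b,0),j}\|$. This tends to zero because condition (i) fails, so $c_{b,\lambda}=0$.

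If $l(\lambda)=0$, then $\xi^{\diamond\lambda}=z^R\diamond\Pi$. Here $R$ collects the bits, and $\Pi$ is a $\diamond$-product of polynomials of norm one and degree less than $a$. With the root $\beta=(b,1_R)\ge e$, formula (4) gives
$$\langle f_b,z^R\diamond\Pi\rangle=3^{j/2}\langle h_{\beta,j-|R|},\Pi\rangle.$$
If $\Pi$ has at least one factor, this tends to zero because condition (ii) fails. If $\Pi=1$, it tends to zero because condition (i) fails at degree zero. By Lemma 2(ii), $c_{b,\lambda}=0$, and (13) is proved.

*Step 3: the Gaussian bound.* Let $U$ be uniform on $[-1,1]^D$ and let $Z$ be an independent uniform vertex of the remaining cube. The vectors $(U,\xi(Z),m(U,Z))$ are tight, so they have a limit in law $(U,\xi^\infty,F)$ along the ultrafilter. Here $|F|\le1$, $U$ is independent of $\xi^\infty$, and $\xi^\infty$ has the law given by Lemma 2(i).

Put $g=E[F\mid U,\xi^\infty]$, so that $|g|\le1$. By (F2), moments pass to the limit, and
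$$c_{b,\lambda}=E[g\,\phi_b(U)H_\lambda(\xi^\infty)].$$
Define $\overline W_l=\sum_b\sum_{l(\lambda)=l}c_{b,\lambda}^2$, where now $b$ ranges over all multi-indices on $D$.

Regard $g$ as a function of the heavy variables, with $U$ and the light variables fixed. By Parseval's identity, $\overline W_l$ is the average of $W_l(g)$ over $U$ and the light variables. Thus both bounds of Lemma 1 hold for the $\overline W_l$, and $\sum_l\overline W_l\le1$.

Since $w(\lambda)\ge a\,l(\lambda)$, relations (12) and (13) give
$$\tau-2\epsilon\le\sum_{l\ge1}3^{-\max(L,\,al)}\,\overline W_l.$$
If $L=1$, the right side is at most $\overline\tau_1$ by the first bound of Lemma 1. If $L\ge2$, it is at most
$$3^{-L}(\overline W_1+\overline W_2)+3^{-3a}(1-\overline W_1-\overline W_2).$$
This is at most $\overline\tau_L$, by the second bound and $3a\ge L$. As $\epsilon$ was arbitrary, $\tau\le\overline\tau_L$, which is a contradiction. □

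### Proof of Theorem 2

Put $v=1+\sigma^2$. Of the responses, we use only that $E[Y\mid X]=m(X)$ and $E[Y^2\mid X]\le v$.

Suppose first that every estimate is at distance less than $\eta=1/(4M^2)$ from its target. If $T_e(m)=0$, all targets with root $\beta\ge e$ are zero, so $e$ is not marked.

If $T_e(m)\ge\tau$, apply Proposition 1. In case (i), a target in Stage I is at least $1/M^2$. In case (ii), consider the multilinear form $\langle h_{\beta,j},P_1\diamond\cdots\diamond P_q\rangle$ on the product of the unit spheres. Take a maximizer of its absolute value and replace its $q\le M$ arguments one at a time by the nearest net points. This loses at most half the maximum. So some target in Stage II has absolute value at least $1/(2M)\ge2\eta$. In both cases $e$ is marked.

It remains to bound the estimation errors. Suppose each block estimate has variance at most $\eta^2/4$. By the inequalities of Chebyshev and Hoeffding, the median of $p$ such estimates errs by $\eta$ or more with probability at most $\exp(-p/8)$. With the stated number of blocks, each stage then fails with probability at most $\delta/2$. Let $n_0$ denote the block size.

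In Stage I, the kernel has second moment at most $v^2d^{L-1}$. Its conditional mean given one observation has second moment at most $v$. The variance of the U-statistic is therefore at most
$$\frac{4v}{n_0}+\frac{2v^2d^{L-1}}{n_0(n_0-1)},$$
and $n_0\ge Cvd^{(L-1)/2}$ suffices. There are at most $L(d+1)^M$ functionals, so there are $O(\log(d/\delta))$ blocks.

In Stage II, (3) gives $\|\Pi\|^2\le M!$. The block variance is at most $vM!/n_0$, and $n_0\ge Cv$ suffices. Each net has at most $(1+4M)^{d^{a-1}}$ points. The number of functionals is thus at most
$$2^M(d+1)^M(1+4M)^{Md^{a-1}}.$$
This stage occurs only for $a\ge2$, so there are $O(d^{a-1}+\log(1/\delta))$ blocks. Since $a-1\le(L-1)/2$, the stated sample size is enough for both stages. □

### Proof of Theorem 3

Put $\tau'=(\tau+\overline\tau_L)/2$ and $\eta=(\tau-\tau')/r$, and define
$$s_j=\tfrac{\sqrt5}2\,E[Y^2\phi_2(X_j)].$$
If covariate $j$ is irrelevant, then $s_j=0$. If it is linear, write $m=m_0+\phi_1(x_j)m_1$, with $m_0$ and $m_1$ free of $x_j$. Since $\phi_1^2=1+\frac2{\sqrt5}\phi_2$ and $E[Y^2\mid X]=m^2+\sigma^2$, we get
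$$s_j=Em_1^2=T_{1_j}(m).$$

Use the first half of the sample to estimate every $s_j$ by a median of means. With $Cr^2\log(d/\delta)$ observations, all errors are below $\eta/2$ with probability at least $1-\delta/2$. Work on this event, and let $V=\{j:\hat s_j\ge\eta/2\}$. Then $V$ contains only relevant covariates, so $|V|\le r$. Every linear covariate outside $V$ has $T_{1_j}(m)\le\eta$.

For each set $D$ of at most $k$ covariates, apply the procedure of Section 4.1 to the second half of the sample, keeping only the covariates in $V\cup D$. Use resolution $\tau'$ and error level $\delta/\{2(d+1)^k\}$. Output the union of the marked sets.

The regression function in such a run is $m_D=E[m\mid X_{V\cup D}]$. It satisfies A2–A4, and it retains exactly those coefficients of $m$ that are supported in $V\cup D$. The conditional second moment of $Y$ is still at most $1+\sigma^2$. The proof of Theorem 2 therefore applies, in dimension at most $r+k$. All the runs are correct with probability at least $1-\delta/2$.

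Since $T_e(m_D)\le T_e(m)$, no zero effect is marked. When $D$ is the true set of nonlinear covariates,
$$\|m-m_D\|^2\le\sum_{j\notin V\cup D}T_{1_j}(m)\le r\eta.$$
Thus $T_e(m)\ge\tau$ implies $T_e(m_D)\ge\tau'$, and $e$ is marked in that run. □

### Proof of Corollary 1

Since $L-1<2/\gamma<L$, we have $n=o(d^{L/2})$ and $d^{(L-1)/2}\log(dn)=o(n)$.

A procedure that is correct at resolution $\tau$ decides the testing problem of Theorem 1, according to whether it marks $2\cdot1_1$. Hence no $\tau<\underline\tau_L$ is attainable. Theorem 2 with $\delta=1/n$ shows that every $\tau>\overline\tau_L$ is attainable.

The last inequality in (6) follows from $\underline\tau_L\ge\frac2\pi3^{-L}$. The same bound and $\overline\tau_{j+1}\le3^{-j-1}$ give $\underline\tau_j/\overline\tau_{j+1}\ge6/\pi$, which proves the claim about the jumps.

For the sparse classes, apply Theorem 1 to the first $r$ covariates. The other covariates only supply independent randomization. For the upper bound use Theorem 3, noting that $r^2\log(dn)=o(n)$ when $\gamma<1/2$. □

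## References

Andoni A., Panigrahy R., Valiant G., Zhang L. (2014) Learning sparse polynomial functions. *Proceedings of SODA 2014*, 500–510.

Bertin K., Lecué G. (2008) Selection of variables and dimension reduction in high-dimensional non-parametric regression. *Electronic Journal of Statistics*, 2, 1224–1241.

Biane P. (1997) On the free convolution with a semi-circular distribution. *Indiana University Mathematics Journal*, 46, 705–718.

Borell C. (1985) Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 70, 1–13.

Boucheron S., Lugosi G., Massart P. (2013) *Concentration Inequalities*. Oxford University Press.

Comminges L., Dalalyan A.S. (2012) Tight conditions for consistency of variable selection in the context of high dimensionality. *The Annals of Statistics*, 40, 2667–2696.

De A., Servedio R.A. (2014) Efficient deterministic approximate counting for low-degree polynomial threshold functions. *Proceedings of STOC 2014*, 832–841.

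Fan Y., Kong Y., Li D., Lv J. (2016) Interaction pursuit with feature screening and selection. arXiv:1605.08933.

Giordano F., Lahiri S.N., Parrella M.L. GRID for model structure discovering in high dimensional regression. DiSES Working Paper 3.231, Università degli Studi di Salerno.

Giordano F., Lahiri S.N., Parrella M.L. (2020) GRID: a variable selection and structure discovery method for high dimensional nonparametric regression. *The Annals of Statistics*, 48, 1848–1874.

Heilman S. (2015) Low correlation noise stability of symmetric sets. arXiv:1511.00382.

Herry R., Malicet D., Poly G. (2024) Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.

Ingster Yu.I., Suslina I.A. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Ingster Yu.I., Tsybakov A.B., Verzelen N. (2010) Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4, 1476–1526.

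Kong W., Valiant G. (2018) Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Kotekal S., Gao C. (2023) Minimax signal detection in sparse additive models. arXiv:2304.09398.

Lafferty J., Wasserman L. (2008) Rodeo: sparse, greedy nonparametric regression. *The Annals of Statistics*, 36, 28–63.

Lugosi G., Mendelson S. (2019) Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, 19, 1145–1190.

Mossel E., O'Donnell R., Oleszkiewicz K. (2010) Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171, 295–341.

Nourdin I., Peccati G., Reinert G. (2010) Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. *The Annals of Probability*, 38, 1947–1985.

Nualart D., Peccati G. (2005) Central limit theorems for sequences of multiple stochastic integrals. *The Annals of Probability*, 33, 177–193.

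O'Donnell R. (2014) *Analysis of Boolean Functions*. Cambridge University Press.

Peccati G., Tudor C.A. (2005) Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*, 247–262.

*Sharp moment comparisons for Gaussian chaoses* (2026). Preprint, arXiv:2612.29892.

Zhang H.H., Cheng G., Liu Y. (2011) Linear or nonlinear? Automatic structure discovery for partially linear models. *Journal of the American Statistical Association*, 106, 1099–1112.
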